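\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\uw}{\underline w}

\begin{document}

\title{Certified Control from Noisy State Data with Unknown Covariances: Exact Criterion and Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when, and from how many samples, a controller can be certified from noisy state measurements if nothing is known about the system matrices $A,B$ or the process- and measurement-noise covariances $W,V$. Certification is possible if and only if $(A,B)$ is stabilizable and $[A\ \ WA^\top\ B]$ has full row rank. This criterion covers plants that cannot be identified and for which every delayed instrumental variable (IV) is irrelevant, yet it excludes some stable plants. Let $g$ be the smallest singular value of this matrix. For a well-conditioned loop with $n$ states and $m\le n$ inputs, of order $(n+\log(1/\delta))/g^2$ samples suffice to certify stability at confidence $1-\delta$, and in the worst case no adaptive experiment does better. Another $\widetilde O(n^2/\varepsilon)$ samples, a number independent of $g$, certify a controller within $\varepsilon$ of the optimal linear quadratic Gaussian cost. The certificates take polynomial time and are valid for every plant. They rest on a Hautus test with both past and future instruments, which bounds the excitation of every unstable mode from below. As a consequence, not knowing the covariances raises the number of samples needed for a sampled heat equation from $O(n)$ to $e^{\Omega(n^2)}$.
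\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{controller} computed from data is most useful when the same data prove that it works. Such a proof usually starts from side information, such as a noise bound, a noise covariance or a set containing the true model. This information is hardest to obtain when the state is measured with noise, because process noise, sensor noise and dynamics must then be told apart on one trajectory. We ask what can be certified without any of it.

Direct methods certify a controller for all models that are consistent with the data and a given noise bound~\cite{DePersis,vanWaarde,Eising}. Recent work quantifies the experiments this requires, again for given error bounds~\cite{Peregudin}. Indirect methods have finite-sample guarantees for the linear quadratic regulator~\cite{Dean} and for linear quadratic Gaussian (LQG) control~\cite{Mania,Zheng}, whose local asymptotic limits are also known~\cite{LeeFragility}. These guarantees involve noise levels or stability constants of the true plant.

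The closest work concerns noisy measurements of the full state. Zhang et al.~\cite{Zhang} obtain parametric rates for a delayed instrumental-variable (IV) estimator when $A$ is stable and invertible and $(A,B)$ is controllable. Modares~\cite{Modares}, whose setting we adopt, constructs certified model sets and covariance bounds with $A,B,W,V$ all unknown, and shows that they approach their known-covariance counterparts. This requires relevant instruments, and until the record is informative the construction relies on a prior model set. These results leave open whether the obstacles belong to IV methods or to the problem, and whether certified control needs identification at all.

Negative results come from two sources. Some plants are exponentially hard to learn to stabilize~\cite{Tsiamis,Zeng}, whereas the plants below are easy to learn to control and hard only to certify. In econometrics, a faint random walk is known to be indistinguishable from a stationary series when the short-run dynamics are unrestricted~\cite{Cochrane,Blough,Faust}. We borrow this device. When the state dimension is known, the question becomes which plants leave room for such a walk. The main contributions are:
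\begin{itemize}
\item \emph{Exact criterion.} A stabilizing controller, or a near-optimal one, can be certified if and only if $(A,B)$ is stabilizable and $g:=\smin([A\ \ WA^\top\ B])>0$. One procedure succeeds on all such plants (Theorem~\ref{thm:criterion}).
\item \emph{Optimal sample complexity.} Stability is certified from $O((n+m+\log(1/\delta))/g^2)$ samples. The dependence on $g$ and $\delta$ is necessary for each well-conditioned plant under experiments of bounded power, and the dependence on $n$ is necessary in the worst case (Theorems~\ref{thm:lower} and~\ref{thm:stab}).
\item \emph{Certified LQG control without identification.} After this burn-in, the certified excess cost decays as $\widetilde O((n+m)^2/T)$, with no dependence on $g$ (Theorem~\ref{thm:lqg}).
\item \emph{Value of noise information.} A known lower bound $W\succeq\uw I$ replaces $g^2$ by $g^2+\sqrt{\uw}$ in both bounds for stability, up to one logarithm.
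\end{itemize}

\textit{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $X^*$ the conjugate transpose, and $\col(\cdot)$ stacks its arguments. For a matrix function of $\lambda$ on the unit circle, $\int$ is the average over the circle, $\|X\|_\infty:=\sup_\lambda\|X(\lambda)\|$ and $\|X\|_{2}^2:=\int\|X\|_F^2$. The causal part $[X]_+$ keeps the Fourier terms $\lambda^{-j}$ with $j\ge0$. The constants $c,C>0$ may change from line to line. They depend only on the number $\kappa$ introduced below, and in particular not on $n$ or $m$. Numbered constants keep their values.

\section{Problem Formulation and Standing Assumptions}
\subsection{System Model and Certifiers}
The system is
\begin{align}
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=x_k+\upsilon_k,
\label{eq:sys}
\end{align}
with $x_k,y_k\in\R^n$ and $u_k\in\R^m$.

\begin{assumption}
\label{ass:noise}
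The vectors $\omega_k\sim\mathcal N(0,W)$, $k\ge-1$, and $\upsilon_k\sim\mathcal N(0,V)$, $k\ge0$, are independent, with $W\succ0$ and $V\succeq0$. The initial state is $x_0=\bar x+\omega_{-1}$, where $\bar x$ is deterministic and is zero unless stated otherwise.
\end{assumption}

A \emph{plant} is any such quadruple $\vartheta=(A,B,W,V)$. Only $n$ and $m$ are known. A controller is a causal finite-dimensional linear time-invariant map from $y$ to $u$, and it is stabilizing if the closed-loop state matrix is Schur. For given $Q,R\succ0$, its cost $J$ is the steady-state value of $\E[x_k^\top Qx_k+u_k^\top Ru_k]$. The minimum $J^\star$ over stabilizing controllers is attained by the LQG controller~\cite{Anderson}.

A \emph{certifier} chooses each $u_k$ from $y_0,\ldots,y_k$ and its own random numbers. It may stop at any time and release a controller, or never do so. A \emph{$T$-sample certifier} runs for $T$ steps and then releases a controller or abstains.

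\begin{definition}
A certifier is \emph{$\delta$-valid} if, on every plant, it releases a nonstabilizing controller with probability at most $\delta$. It is \emph{$(\varepsilon,\delta)$-valid} if, on every plant, it releases a controller that is nonstabilizing or has $J>J^\star+\varepsilon$ with probability at most $\delta$.
\end{definition}

Throughout, $\delta\in(0,1/8]$, $\varepsilon\in(0,1]$, and
\[
p:=n+m,\qquad d:=p+\log(1/\delta).
\]

\subsection{Visibility Margin and Conditioning}
The \emph{visibility margin} of a plant is $g:=\smin([A\ \ WA^\top\ B])$, that is,
\begin{align}
g^2=\min_{\|z\|=1}\big(\|A^\top z\|^2+\|AWz\|^2+\|B^\top z\|^2\big).
\label{eq:g}
\end{align}
The first and third terms measure how the past acts on $z^\top x_k$. The second measures how the noise entering $z^\top x_k$ acts on the future. Thus, $g=0$ means that some output $z^\top y_k$ is cut off from the dynamics in both directions of time.

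\begin{remark}
\label{rem:iv}
If $z^\top[A\ B]=0$, then $z^\top y_k=z^\top(\omega_{k-1}+\upsilon_k)$ is independent of every delayed instrument. The asymptotic relevance condition of~\cite{Modares} therefore requires $\rank[A\ B]=n$, which is strictly stronger than $g>0$.
\end{remark}

\begin{definition}
For $\kappa\ge2$, a plant and a gain $K\in\R^{m\times n}$ are \emph{$\kappa$-conditioned} if $B,K,V,W^{\pm1},Q^{\pm1},R^{\pm1}$ have norm at most $\kappa$ and $\|(A+BK)^k\|\le\kappa e^{-k/\kappa}$ for all $k\ge0$.
\end{definition}

Every stabilizing gain satisfies this for some $\kappa$. Conditioning is used only to bound the number of samples. It is never assumed when validity is proved.

\section{Limits of Certification}

The \emph{power} of a $T$-step experiment on $\vartheta$ is
\[
\varrho:=\Big\|\frac1T\sum_{k<T}\E_\vartheta\big[\col(y_k,u_k)\col(y_k,u_k)^\top\big]\Big\|.
\]
The next lemma moves the process noise of the least visible direction into the sensor. This frees one state coordinate, which then carries an uncontrollable random walk.

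\begin{lemma}
\label{lem:hide}
Let $\|W^{\pm1}\|\le\kappa$ and $0<\nu\le\kappa$. There is a plant $\vartheta_\nu$ that is not stabilizable, with $W_\nu\succeq\nu\kappa^{-2}I$, such that the laws of any $T$-step adaptive experiment satisfy
\begin{align}
\KL(\Prob_\vartheta\,\|\,\Prob_{\vartheta_\nu})\le CT(\varrho g^2+\sqrt\nu).
\label{eq:KL}
\end{align}
If $g=0$, the term $\varrho g^2$ is absent even when $\varrho=\infty$.
\end{lemma}

\begin{proof}
Let $z$ attain \eqref{eq:g}, and set $\sigma^2:=z^\top Wz$, $b:=Wz/\sigma^2$ and $\Pi:=I-bz^\top$. Then $\Pi^2=\Pi$, $z^\top\Pi=0$, $\Pi b=0$ and $W=\Pi W\Pi^\top+\sigma^2bb^\top$. Define
\begin{align*}
A_\nu&:=\Pi A\Pi+bz^\top,& B_\nu&:=\Pi B,\\
W_\nu&:=\Pi W\Pi^\top+\nu bb^\top,& V_\nu&:=V+\sigma^2bb^\top.
\end{align*}
Since $z^\top A_\nu=z^\top$ and $z^\top B_\nu=0$, this plant is not stabilizable. Also, $W_\nu\succeq\min\{1,\nu/\sigma^2\}W\succeq\nu\kappa^{-2}I$.

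Under $\vartheta_\nu$, write the measurement noise as $\upsilon_k+bs_k$ with independent $\upsilon_k\sim\mathcal N(0,V)$ and $s_k\sim\mathcal N(0,\sigma^2)$, and let $\chi_k:=x_k+bs_k$. Under $\vartheta$, let $\chi_k:=x_k$. In both cases $y_k=\chi_k+\upsilon_k$, and the input rule is the same. By data processing and the chain rule, it suffices to sum the divergences between the conditional laws of $\chi_k$ given the past of $(\chi,y,u)$.

Set $\chi_{-1}:=0$, $u_{-1}:=0$, $\bar\chi_k:=A\chi_{k-1}+Bu_{k-1}$ and $\alpha_k:=z^\top\chi_k$. Under $\vartheta$, the conditional law is $\mathcal N(\bar\chi_k,W)$. Under $\vartheta_\nu$, the sequence $\alpha$ is a random walk with step variance $\nu$ plus white noise of variance $\sigma^2$, independent of $\Pi\omega$ and $\upsilon$. Its Kalman predictor starts from $\hat\alpha_0=0$, $\pi_0=\nu$ and obeys
\[
\hat\alpha_{k+1}=(1-l_k)\hat\alpha_k+l_k\alpha_k,\qquad \pi_{k+1}=\sigma^2l_k+\nu,
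\]
where $l_k:=\pi_k/(\pi_k+\sigma^2)$. The $\pi_k$ increase to the positive root $\pi_\infty\le\nu+\sigma\sqrt\nu\le C\sqrt\nu$ of $\pi^2=\nu(\pi+\sigma^2)$. The conditional law of $\chi_k$ under $\vartheta_\nu$ is therefore
\[
\mathcal N\big(\Pi A\Pi\chi_{k-1}+\Pi Bu_{k-1}+b\hat\alpha_k,\ W+\pi_kbb^\top\big).
\]
The two means differ by $b(z^\top\bar\chi_k-\hat\alpha_k)+\Pi Ab\,\alpha_{k-1}$, and $\|\Pi Ab\|\le Cg$. Hence, the divergence at step $k$ is at most
\begin{align}
C\big[\pi_\infty+(z^\top\bar\chi_k)^2+\hat\alpha_k^2+g^2\alpha_{k-1}^2\big].
\label{eq:step}
\end{align}

We take expectations under $\vartheta$. Since $\E[x_kx_k^\top]\preceq\E[y_ky_k^\top]$, the second and fourth terms sum to at most $3\varrho g^2T$, and they vanish identically if $g=0$. For the third, write $\hat\alpha_k=\sum_{j<k}c_{kj}\alpha_j$ with $c_{kj}:=l_j\prod_{j<i<k}(1-l_i)\le\pi_\infty/\sigma^2$. The row sums of $[c_{kj}]$ are at most one, and so are the column sums because $l_k$ increases. Under $\vartheta$, $\alpha_j=z^\top\omega_{j-1}+z^\top\bar\chi_j$. Independence for the first part and Jensen's inequality for the second give
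\[
\sum_{k<T}\E\hat\alpha_k^2\le2T\pi_\infty+2\sum_{k<T}\E(z^\top\bar\chi_k)^2 .
\]
Summing \eqref{eq:step} proves \eqref{eq:KL}.
\end{proof}

Any controller released on $\vartheta_\nu$ is wrong, so a valid certifier must tell the two plants apart.

\begin{theorem}
\label{thm:lower}
Let $\vartheta$ be a plant with $\|W^{\pm1}\|\le\kappa$.
\begin{enumerate}
\item[(i)] If $g=0$, every $\delta$-valid certifier releases a controller on $\vartheta$ with probability at most $\delta$.
\item[(ii)] Let $0\le\uw\le1/\kappa$, and let a $T$-sample certifier be $\delta$-valid on the plants with $W\succeq\uw I$. If it releases a controller on $\vartheta$ with probability at least $1/2$, then
\begin{align}
T\,(\varrho g^2+\sqrt{\uw})\ge c\log(1/\delta).
\label{eq:lower}
\end{align}
\item[(iii)] For $0<g\le1/6$, the plant $A=gI/\sqrt2$, $B=0$, $W=V=I$ has margin $g$. A $\delta$-valid $T$-sample certifier that releases a controller on it with probability at least $1/2$ needs $T\ge c\,(n+\log(1/\delta))/g^2$, with $c$ absolute.
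\end{enumerate}
\end{theorem}

\begin{proof}
(i) For fixed $T$, let $\nu\downarrow0$ in Lemma~\ref{lem:hide}. By Pinsker's inequality, a release within $T$ steps has probability at most $\delta$ on $\vartheta$. Now let $T\to\infty$.

(ii) Take $\nu=\kappa^2\uw$, or let $\nu\downarrow0$ if $\uw=0$. The release event has probability at least $1/2$ under $\vartheta$ and at most $\delta$ under $\vartheta_\nu$. The divergence in \eqref{eq:KL} is thus at least $\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta$.

(iii) The inputs do not affect the data, so we may set them to zero. Then $\varrho\le3$, and (ii) gives $T\ge c\log(1/\delta)/g^2$. For the factor $n$, we use the second-moment method for spiked covariances (e.g.,~\cite{Cai}). Let $a:=g/\sqrt2\le1/8$. For a unit vector $z$, let $\vartheta_z$ be the plant with $A$ replaced by $a(I-zz^\top)$. Its margin is zero, so by (i) its release probability is at most $\delta$.

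Under $\vartheta$, the rows of $Y:=[y_0\ \cdots\ y_{T-1}]$ are independent with a common covariance $\Sigma\succeq I$. Absolute row sums give $\|\Sigma-2I\|\le(a^2+\frac{2a}{1-a})/(1-a^2)\le3a$. Under $\vartheta_z$, only the covariance of $z^\top Y$ changes, to $2I$. After a linear change of the time coordinates, the columns of $Y$ are therefore independent, with laws $\mathcal N(0,I)$ under $\vartheta$ and $\mathcal N(0,I+\mu_izz^\top)$ under $\vartheta_z$, where $|\mu_i|\le3a$. For the likelihood ratios $\mathcal L_z$ and $\rho:=z^\top z'$, a Gaussian integral gives
\[
\E_\vartheta[\mathcal L_z\mathcal L_{z'}]=\prod_{i}(1-\rho^2\mu_i^2)^{-1/2}\le e^{9Ta^2\rho^2}.
\]
Draw $z,z'$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Then $\rho$ is sub-Gaussian with variance proxy $1/n$, so the right side has mean at most $(1-18Ta^2/n)^{-1/2}\le\sqrt2$ if $T\le n/(18g^2)$. In that case, the total variation distance between $\Prob_\vartheta$ and the mixture of the $\Prob_{\vartheta_z}$ is at most $\frac12(\sqrt2-1)^{1/2}<1/3$. The release probability on $\vartheta$ is then below $\delta+1/3<1/2$.
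\end{proof}

\begin{remark}
If $W=I$ and $\nu\le1$, then $\|A_\nu\|\le\max\{\|A\|,1\}$, $\|B_\nu\|\le\|B\|$, $W_\nu\preceq W$ and $V_\nu\preceq V+I$. Upper bounds of this size on the matrices and covariances therefore do not remove the obstruction. A prior helps only if it excludes $\vartheta_\nu$.
\end{remark}

\section{Two-Sided Instruments and Certified Control}
\subsection{A Hautus Test with Past and Future Instruments}

Fix a gain $K$, possibly zero. Until the proof of Theorem~\ref{thm:stab}, $\kappa\ge2$ is a design parameter that bounds the norms of the known matrices $K,Q^{\pm1},R^{\pm1}$. The initial mean $\bar x$ is now arbitrary. For $k=0,\ldots,2T-1$, we apply
\begin{align}
u_k=Ky_k+e_k,\qquad e_k\sim\mathcal N(0,I_m)\ \text{i.i.d.}
\label{eq:exp}
\end{align}
With $F:=A+BK$, which need not be stable,
\begin{align}
x_{k+1}&=Fx_k+B(e_k+K\upsilon_k)+\omega_k,\label{eq:xcl}\\
y_{k+1}&=Fy_k+Be_k+\omega_k+\upsilon_{k+1}-A\upsilon_k.\label{eq:ycl}
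\end{align}
Let $\eta:=\sqrt{d/T}$, and let $L\ge2$ be an integer with
\begin{align}
T\ge C_0L(d+\log L).
\label{eq:L}
\end{align}
The default $L=\lceil1/\eta\rceil$ satisfies \eqref{eq:L} once $T/d$ is large. For any given $c$ and $C$, writing $T^3=(T/L)^3L^3$ shows that
\begin{align}
CT^3e^{-cT/L}\le\delta
\label{eq:small}
\end{align}
if $C_0$ is large. We choose $C_0$ to cover the finitely many uses of \eqref{eq:L} and \eqref{eq:small} below.

Let $\zeta_k:=\col(y_k,e_k)$ and
\[
\widehat\Gamma_j:=\frac1T\sum_{k=T}^{2T-1-j}\zeta_{k+j}\zeta_k^\top=:\widehat\Gamma_{-j}^\top,\qquad
\mathcal T_L:=[\widehat\Gamma_{i-j}]_{i,j=0}^L.
\]
If $\zeta$ is set to zero outside $\{T,\ldots,2T-1\}$, then
\begin{align}
h^*\mathcal T_Lh=\frac1T\sum_{k\in\mathbb Z}\Big|\sum_{j=0}^Lh_j^*\zeta_{k+j}\Big|^2
\label{eq:toep}
\end{align}
for every $h=\col(h_0,\ldots,h_L)$. Let $\widehat B$ be the $(y,e)$ block of $\widehat\Gamma_1$, let $f_k:=y_{k+1}-\widehat Bu_k$, and define $H(t):=[H_1(t)\ \ H_2(t)]$ for complex $|t|\le1$ by
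\begin{align}
H_1(t)&:=\frac1T\sum_{k=T+1}^{2T-3}(t\,y_{k+1}-y_k)\,\zeta_{k-1}^\top,\nonumber\\
H_2(t)&:=\frac1T\sum_{k=T+1}^{2T-3}(t^2y_{k+2}-y_k)\,f_k^\top.
\label{eq:H}
\end{align}
The test consists of the two conditions
\begin{align}
&\|y_0\|^2\le C_1T,\qquad\|\mathcal T_L\|\le C_1,\tag{T1}\\
&\smin(H(t))\ge C_2\eta\ \ \text{on an $\eta$-net of }\{|t|\le1\}.\tag{T2}
\end{align}
The net has $O(T)$ points, so both are checked in polynomial time.

\begin{remark}
The block $H_1$ is an IV version of the data-driven Hautus test~\cite{vanWaarde,Eising}. The block $H_2$ uses a later measurement as an instrument, an idea known from static panel models~\cite{Griliches}. In a dynamic model $f_k$ is not a valid instrument for estimation, since it contains $\omega_k$. It is valid for our purpose because an unstable mode that has not grown must be almost free of process noise.
\end{remark}

\subsection{Concentration Bounds}

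The first lemma needs no stability, so it applies to every plant.

\begin{lemma}
\label{lem:gauss}
Let $\{\mathcal G_k\}$ be a filtration.
\begin{enumerate}
\item[(i)] Let $a_1,\ldots,a_N$ be adapted complex variables such that, given $\mathcal G_{k-1}$, $a_k$ is Gaussian with variance at least $\sigma^2>0$. Then $\Prob[\sum_k|a_k|^2\le N\sigma^2/10]\le e^{-N/3}$.
\item[(ii)] For at most $T$ indices $k$, let $\psi_k$ be $\mathcal G_k$-measurable, and let $\xi_k$ be $\mathcal G_{k+1}$-measurable, independent of $\mathcal G_k$, and centered Gaussian with covariance at most $aI$. Let both have dimension at most $p$, and fix $b>0$. Outside an event of probability $\delta/16$, $\sum_k\psi_k\psi_k^\top\preceq bTI$ implies $\|T^{-1}\sum_k\xi_k\psi_k^\top\|\le C\sqrt{ab}\,\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The real or the imaginary part of $a_k$ has conditional variance at least $\sigma^2/2$. Whatever the conditional mean, $\E[e^{-3|a_k|^2/\sigma^2}\mid\mathcal G_{k-1}]\le1/2$. Markov's inequality gives the bound $e^{0.3N}2^{-N}$.

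(ii) For unit vectors $s,s'$, the exponential supermartingale shows that $\sum_k(s^\top\xi_k)(\psi_k^\top s')>\sqrt{2abTx}$ and $\sum_k(\psi_k^\top s')^2\le bT$ hold together with probability at most $e^{-x}$. Take $x=2p\log9+\log(16/\delta)$ and a union bound over $1/4$-nets of the two spheres~\cite{Vershynin}.
\end{proof}

We will show that the test certifies the following property, which bounds the gain and the memory of the loop but involves no knowledge of $A$.

\begin{definition}
The loop \eqref{eq:xcl} is \emph{$a$-regular} if $\|V\|\le a$, $\|\bar x\|^2\le aT$, $\|F^k\|\le aLe^{-k/(aL)}$ for all $k\ge0$, and $\|(\lambda I-F)^{-1}[B\ \ W^{1/2}]\|_\infty\le a$.
\end{definition}

A $\kappa$-conditioned loop with $\|\bar x\|^2\le T$ is $a_0$-regular for some $a_0=a_0(\kappa)$. For a regular loop, let $\Gamma_j:=\E[\zeta_{k+j}\zeta_k^\top]$ in steady state, and set
\[
\Phi(\lambda):=\sum_{j\in\mathbb Z}\Gamma_j\lambda^{-j},\qquad D_{i,j}(\lambda):=\sum_{l=i}^j\Gamma_l\lambda^{-l}.
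\]
Define $\widehat D_{i,j}$ in the same way from the $\widehat\Gamma_l$.

\begin{lemma}
\label{lem:conc}
Let the loop be $a$-regular, where $a$ depends only on $\kappa$, and let $r_j^2:=(j+1)(d+\log(j+1))/T$. Then $\|\Phi\|_\infty\le C$ and, with probability at least $1-\delta/2$,
\begin{align}
\|\widehat D_{i,j}-D_{i,j}\|_\infty\le Cr_j\quad\text{whenever }0\le i\le j,\ r_j\le1.
\label{eq:conc}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:xcl}, the spectra of $x$ and $\zeta$ are bounded by $C$. Suppose first that the process is stationary. The stacked vector $\col(\zeta_T,\ldots,\zeta_{2T-1})$ is then centered Gaussian with covariance at most $CI$. For unit $s,s'\in\mathbb C^p$, the number $s^*\widehat D_{i,j}(\lambda)s'$ is a quadratic form in this vector. Its matrix has at most $j+1$ nonzero block diagonals, with rank-one blocks of norm $1/T$. Its spectral norm and its squared Frobenius norm are thus at most $(j+1)/T$. By the Hanson--Wright inequality~\cite{Vershynin}, its deviation from the mean exceeds
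\[
C\big(\sqrt{(j+1)x/T}+(j+1)x/T\big)
\]
with probability at most $4e^{-x}$. Take a union bound over $1/4$-nets for $s,s'$, over $i\le j$, and over $8(j+1)$ equispaced values of $\lambda$. By Bernstein's inequality for trigonometric polynomials, these values control the supremum up to a factor of two. With $x=C(d+\log(j+1))$, the failure probability is at most $\delta/(8(j+1)^2)$, which sums over $j$ to less than $\delta/4$.

The bias is
\[
\E\widehat D_{i,j}-D_{i,j}=-\frac1T\sum_{l=1}^jD_{\max\{l,i\},j}.
\]
The bound on the Lebesgue constants gives $\|D_{l,j}\|_\infty\le C\log(j+2)\|\Phi\|_\infty$, so the bias is at most $Cr_j^2$.

Finally, couple the actual state with a stationary state $x^{\rm s}$ driven by the same noises, so that $x_k-x_k^{\rm s}=F^k(x_0-x_0^{\rm s})$. Both initial covariances are at most $CI$, so $\|x_0-x_0^{\rm s}\|\le C\sqrt T$ with probability at least $1-\delta/4$. By \eqref{eq:small}, the $\ell^2$ norm of the difference over $T\le k<2T$ is at most $CLTe^{-T/(aL)}\le1/T$. Since the stationary $\widehat\Gamma_0$ is bounded, each $\widehat\Gamma_l$ changes by at most $C/T$, and $\widehat D_{i,j}$ by at most $Cr_j^2$.
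\end{proof}

\subsection{Certified Stabilization}

We first show that a well-conditioned plant passes the test. This is where the visibility margin appears.

\begin{lemma}
\label{lem:power}
There is $C_1\ge1$ with the following property. If $(\vartheta,K)$ is $\kappa$-conditioned and $\|\bar x\|^2\le T$, then, with probability at least $1-\delta$, \eqref{eq:conc} and (T1) hold and
\[
\smin(H(t))\ge cg-C\eta\quad\text{for all }|t|\le1.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:conc} with $a=a_0$. Outside a further event of probability $\delta/2$, $\|y_0\|^2\le CT$, and $\|\zeta_k\|^2\le Cd$ at the first three and last three indices of $\{T,\ldots,2T-1\}$. The norm of a block Toeplitz matrix is at most that of its symbol, so $\|\mathcal T_L\|\le\|\Phi\|_\infty+Cr_L\le C$. This fixes $C_1$.

Up to boundary terms of size $Cd/T$, the matrix $H(t)$ is a combination with bounded coefficients of the $\widehat\Gamma_j$, $|j|\le2$. Also, $\|\widehat B-B\|\le C\eta$. Hence, $\|H(t)-\bar H(t)\|\le C\eta$, where $\bar H$ is the steady-state mean of the summands in \eqref{eq:H} with $f_k$ replaced by
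\begin{align}
f_k^0:=y_{k+1}-Bu_k=Ax_k+\omega_k+\upsilon_{k+1}.
\label{eq:f0}
\end{align}
Let $\theta:=[A\ B]$, $\phi_k:=\col(x_k,u_k)$, and
\begin{align}
P:=\E[x_kx_k^\top]=W+\theta\,\E[\phi_k\phi_k^\top]\,\theta^\top.
\label{eq:P}
\end{align}
Direct computation gives
\begin{align*}
\bar H_1(t)&=(tF-I)\,\theta\begin{bmatrix}P&0\\K(P+V)&I\end{bmatrix},\\
\bar H_2(t)&=t^2\,\theta\,\E[\phi_{k+1}f_k^{0\top}]-PA^\top.
\end{align*}
Take a unit $z\in\mathbb C^n$, and let $\alpha:=\|z^*\bar H(t)\|$ and $q^*:=z^*(I-tF)$. Since $P\succeq W$, the triangular factor has a bounded inverse, so $\|q^*\theta\|\le C\alpha$. As $F=\theta\col(I,K)$, also $\|q^*F\|\le C\alpha$. The identity
\[
z^*=q^*+t\,q^*F(I-tF)^{-1}
\]
and $\|(I-tF)^{-1}\|\le C$ now give $\|z^*\theta\|\le C\alpha$. The formula for $\bar H_2$ then gives $\|z^*PA^\top\|\le C\alpha$, and \eqref{eq:P} gives $\|z^*WA^\top\|\le C\alpha$. Thus, $g\le C\alpha$.
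\end{proof}

The converse is the key step. It assumes nothing about the plant, and in particular no bound on $\|A\|$.

\begin{lemma}
\label{lem:sound}
Let $C_3:=26\sqrt{C_1}$. There are $C_2$ and $a_1\ge a_0$, depending only on $\kappa$, such that the loop is $a_1$-regular in each of the following cases:
\begin{enumerate}
\item[(i)] $L=\lceil1/\eta\rceil$, and (T1) and (T2) hold together with probability greater than $\delta$.
\item[(ii)] $W\succeq\uw I$, $L\ge2C_3/\sqrt{\uw}$, and (T1) holds with probability greater than $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event in the hypothesis. It meets every event of probability at least $1-\delta$, and we use this to derive deterministic inequalities for the plant. Call a sequence $\psi_k$ \emph{tame} if $\sum_k\psi_k\psi_k^\top\preceq CTI$, the sum being over the indices in $\{T,\ldots,2T-1\}$ at which it is used. On $\mathcal E$, the sequences $y,e,u$ and $f$ are tame. For $z\in\mathbb C^n$, let $\sigma(z):=\|z^*[B\ \ W^{1/2}]\|$.

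\emph{Step 1: The noise and the input matrix are bounded.}
Given $\upsilon$ up to time $k-1$ and $(\omega,e)$ up to time $k-2$, the vector $y_k$ has covariance $W+BB^\top+V$. Apply Lemma~\ref{lem:gauss}(i) to $z^\top y_k$, where $z$ is a leading unit eigenvector of this matrix. Since $e^{-T/3}\le\delta$, we obtain $\|W+BB^\top+V\|\le10C_1$. Next, $y_0\sim\mathcal N(\bar x,W+V)$ and (T1) give $\|\bar x\|\le\sqrt{C_1T}+C\sqrt d\le C\sqrt T$.

\emph{Step 2: Every unstable mode is excited.}
We claim that
\begin{align}
\frac{2C_3}{L}\|z\|\le\|z^*(I-tF)\|+\sigma(z),\quad z\in\mathbb C^n,\ |t|\le1.
\label{eq:pbh}
\end{align}
In case (ii), this follows from $\sigma(z)\ge\sqrt{\uw}\|z\|$. Consider case (i). By Gaussian covariance concentration~\cite{Vershynin}, outside an event of probability $\delta/2$, the sequence $\upsilon$ is tame,
\[
\sum_{k=T}^{2T-1}\omega_k\omega_k^\top\preceq2TW,\qquad\Big\|\frac1T\sum_{k=T}^{2T-2}e_ke_k^\top-I\Big\|\le C\eta.
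\]
Apply Lemma~\ref{lem:gauss}(ii) to the six pairs $(\xi_k,\psi_k)$ given by
\begin{gather*}
(e_k,\,y_{k+1}-Be_k),\quad(\upsilon_k,\,\zeta_{k-1}),\quad(\upsilon_{k+1},\,\zeta_{k-1}),\\
(\upsilon_{k+2},\,f_k^0),\quad(\upsilon_k,\,f_k^0-\upsilon_{k+1}),\quad(\upsilon_{k+1},\,\upsilon_k).
\end{gather*}
For the first pair, $\mathcal G_k$ is generated by all of $\omega,\upsilon$ and the earlier values of $e$. For the others, it is generated by all of $\omega,e$ and the values of $\upsilon$ preceding $\xi_k$. The fifth $\psi_k$ is measurable by \eqref{eq:f0}. The exceptional events have total probability less than $\delta$, so some outcome in $\mathcal E$ avoids them all. Fix this outcome.

Each $\psi_k$ is tame by Step~1, and so is $x=y-\upsilon$. The first pair gives $\|\widehat B-B\|\le C\eta$. Let $H^x$ be \eqref{eq:H} with $y$ replaced by $x$ in the two differences. Since $f_k-f_k^0=(B-\widehat B)u_k$, the other five pairs give $\|H(t)-H^x(t)\|\le C\eta$ for all $|t|\le1$. Moreover, $H$ is $C$-Lipschitz in $t$. Thus, (T2) implies
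\[
(C_2-C)\eta\|z\|\le\|z^*H^x(t)\|\quad\text{for all }z\text{ and }|t|\le1.
\]
Let $\Delta_k:=z^*(tx_{k+1}-x_k)$, so that $z^*(t^2x_{k+2}-x_k)=t\Delta_{k+1}+\Delta_k$. The instruments are tame, so Cauchy--Schwarz gives $\|z^*H^x(t)\|^2\le CT^{-1}\sum_{k=T}^{2T-2}|\Delta_k|^2$. By \eqref{eq:xcl},
\[
\Delta_k=z^*(tF-I)x_k+tz^*B(e_k+K\upsilon_k)+tz^*\omega_k.
\]
Hence, $(C_2-C)\eta\|z\|\le C(\|z^*(I-tF)\|+\sigma(z))$. None of these constants $C$ depends on $C_2$, and $\eta\ge1/L$. A large $C_2$ therefore gives \eqref{eq:pbh}.

\emph{Step 3: An excited mode cannot resonate.}
Fix $z$ and $|\lambda|=1$, and let $r^*:=z^*(\lambda I-F)$. We claim that
\begin{align}
\sigma(z)\le C_3\big(\|r\|+\|z\|/L\big).
\label{eq:window}
\end{align}
Assume $\sigma(z)>0$. Let $w_j:=\min\{j,L-j\}$ for $0\le j\le L$ and $w_{-1}:=0$, so that $\|w\|^2\ge L^3/16$. For $T\le k<2T-L$, summation by parts gives
\[
a_k:=\sum_{j=0}^{L-1}w_j\lambda^{-j}z^*(y_{k+j+1}-Fy_{k+j})=\sum_{j=0}^Lh_j^*y_{k+j},
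\]
where $h_j^*:=\lambda^{-j}[\lambda(w_{j-1}-w_j)z^*+w_jr^*]$. By \eqref{eq:toep}, on $\mathcal E$,
\begin{align}
\sum_k|a_k|^2\le2C_1T\big(L\|z\|^2+\|w\|^2\|r\|^2\big).
\label{eq:energy}
\end{align}
Now condition on the whole sequence $\upsilon$. By \eqref{eq:ycl}, the $a_k$ in one residue class modulo $L$ are independent Gaussians of variance $\|w\|^2\sigma(z)^2$. Each class has at least $T/(2L)$ elements. By Lemma~\ref{lem:gauss}(i),
\[
\sum_k|a_k|^2\ge T\|w\|^2\sigma(z)^2/20
\]
with probability at least $1-Le^{-T/(6L)}\ge1-\delta$. Comparison with \eqref{eq:energy} gives $\sigma(z)^2\le40C_1(\|r\|^2+16\|z\|^2/L^2)$, which implies \eqref{eq:window}.

Insert \eqref{eq:window} into \eqref{eq:pbh} with $t=1/\lambda$. This gives $\|z\|\le2L\|r\|$, and then $\sigma(z)\le3C_3\|r\|$. As $z$ and $\lambda$ are arbitrary, $\lambda I-F$ is invertible on the unit circle and
\begin{align}
&\|(\lambda I-F)^{-1}\|_\infty\le2L,\label{eq:res}\\
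&\|(\lambda I-F)^{-1}[B\ \ W^{1/2}]\|_\infty\le3C_3.\nonumber
\end{align}

\emph{Step 4: There is no unstable mode.}
Suppose $z^*F=\mu z^*$ with $\|z\|=1$ and $|\mu|\ge1$. By \eqref{eq:res}, $|\mu|\ge1+1/(2L)$. By \eqref{eq:pbh} with $t=1/\mu$, $\sigma(z)\ge1/L$. The Gaussian variable $z^*y_T$ contains the independent term $\mu^{T-1}z^*(Be_0+\omega_0)$, so its standard deviation is at least $e^{T/(4L)}/L$. On $\mathcal E$, $|z^*y_T|^2\le C_1T$. Hence, $\Prob(\mathcal E)\le CL\sqrt Te^{-T/(4L)}\le\delta$, a contradiction.

Thus, $F$ is Schur. By a Neumann series, \eqref{eq:res} extends to $1-1/(4L)\le|\lambda|\le1$ with the bound $4L$. Cauchy's formula on the inner circle gives $\|F^k\|\le4Le^{-k/(4L)}$, which completes the proof.
\end{proof}

\begin{theorem}
\label{thm:stab}
For every $K$ and $T$, there is a polynomial-time $2T$-sample certifier that uses \eqref{eq:exp} and is $\delta$-valid for every $\bar x$. It knows neither $\kappa$ nor $g$. If $(\vartheta,K)$ is $\kappa$-conditioned, $\|\bar x\|^2\le T$ and
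\begin{align}
T\ge C\,\frac{n+m+\log(1/\delta)}{g^2},
\label{eq:Tstab}
\end{align}
then it releases $K$ with probability at least $1-\delta$. If only plants with $W\succeq\uw I$ are considered, for a known $\uw\in(0,1]$, then \eqref{eq:Tstab} can be replaced by
\begin{align}
T\ge C\min\Big\{\frac d{g^2},\ \frac{d+\log(1/\uw)}{\sqrt{\uw}}\Big\}.
\label{eq:Tfloor}
\end{align}
\end{theorem}

\begin{proof}
First fix $\kappa$. With $L=\lceil1/\eta\rceil$, release $K$ if \eqref{eq:L}, (T1) and (T2) hold. If $K$ is not stabilizing, the loop is not regular, and Lemma~\ref{lem:sound}(i) bounds the release probability by $\delta$. If the loop is $\kappa$-conditioned, then $g\le C$, so \eqref{eq:Tstab} implies both \eqref{eq:L} and $cg-C\eta\ge C_2\eta$. Lemma~\ref{lem:power} then applies.

To remove $\kappa$, run this test on the same data for every $\kappa=2^j\le T$, $j\ge1$, that bounds the known matrices, with $\delta2^{-j}$ in place of $\delta$. Release $K$ if any run accepts. Validity follows by a union bound. Conditioning is preserved when $\kappa$ is rounded up, and $d$ grows by at most $j$, so only $C$ changes.

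For \eqref{eq:Tfloor}, spend half of $\delta$ on a second test, which checks only \eqref{eq:L} and (T1), with $L=\lceil2C_3/\sqrt{\uw}\rceil$. Lemmas~\ref{lem:power} and~\ref{lem:sound}(ii) apply in the same way.
\end{proof}

\begin{remark}
On a $\kappa$-conditioned loop, \eqref{eq:exp} has power $\varrho\le C$. Among experiments of bounded power, \eqref{eq:Tstab} therefore matches \eqref{eq:lower} on each such plant once $\log(1/\delta)\ge n+m$. For $m\le n$ and every $\delta$, it matches the worst-case bound of Theorem~\ref{thm:lower}(iii). In fixed dimension, \eqref{eq:Tfloor} matches \eqref{eq:lower} up to the term $\log(1/\uw)$.
\end{remark}

\subsection{Certified LQG Performance}

The matrix $A$ may be unidentifiable, so we work with input--output quantities. In steady state, $y=Ge+y^{\circ}$, where $G(\lambda):=(\lambda I-F)^{-1}B$ and the signal $y^\circ$ does not depend on $e$. Its spectrum is $S:=\Phi^{yy}-GG^*$, with superscripts denoting blocks. As in~\cite{Zheng}, we optimize over closed-loop maps. In the Youla parametrization~\cite{Zhou}, the stabilizing controllers correspond to $u=Ky+e$ with $e=Xy^\circ$, where $X$ is stable, causal and rational. Let
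\[
\Lambda:=\begin{bmatrix}Q+K^\top RK&K^\top R\\RK&R\end{bmatrix},\quad
E:=\begin{bmatrix}G\\I\end{bmatrix},
\]
and $Z:=\col(I,0)+EX$. Then $cI\preceq\Lambda\preceq CI$. Since $\upsilon_k$ is independent of $x_k$,
\begin{align}
J(X)=\int\tr(\Lambda ZSZ^*)-\tr(QV).
\label{eq:J}
\end{align}
The last term cancels in $J-J^\star$, so $W$ and $V$ need not be separated. We write $\nabla(G,S,X):=E^*\Lambda ZS$, which is affine in $X$.

Let $L=\lceil1/\eta\rceil$, $N:=\lceil C_4\log T\rceil$, $M:=LN$, and
\[
d':=d+\log T,\quad\beta^2:=\frac{p\,d\log^2T}{T},\quad\gamma^2:=\frac{Md'}{T}.
\]
Since $\gamma^2\le C(\eta\log T+T^{-1/2}\log^2T)$, a small $\beta$ with $T\ge3$ makes $\gamma$ as small as we wish. It also ensures \eqref{eq:L} and $r_{3M}\le1$. The nominal model is
\[
\widehat G:=\sum_{j=1}^N\widehat\Gamma_j^{ye}\lambda^{-j},\qquad
\widehat S:=\sum_{|j|\le N}\widehat\Gamma_j^{yy}\lambda^{-j}-\widehat G\widehat G^*.
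\]
Algorithm~\ref{alg:lqg} checks this model at long lags and computes an almost stationary point of its cost. By the Kalman--Yakubovich--Popov lemma, Steps~2 and~3 are semidefinite feasibility problems of polynomial size. The constants $C_4,\ldots,C_8$ are fixed in this order below.

\begin{algorithm}[t]
\caption{Certified LQG Synthesis for a Given $\kappa$}
\label{alg:lqg}
Collect data with \eqref{eq:exp}. Abstain if any step fails.

1) \emph{Regularity.} Check $T\ge3$, $C_8\beta^2\le\varepsilon$, (T1) and (T2).

2) \emph{Model.} With $c_1:=1/(2\kappa(1+\kappa)^2)$, check $\widehat S\succeq c_1I$ on the unit circle and
\begin{align}
\|\widehat D_{N+1,j}\|_\infty\le C_5\sqrt{jd'/T},\quad N<j\le3M.\tag{T3}
\end{align}

3) \emph{Synthesis.} Find $\widehat X=\sum_{j=0}^NX_j\lambda^{-j}$, $X_j\in\R^{m\times n}$, with
\begin{align}
\|\widehat X\|_\infty\le C_6,\quad\|[\nabla(\widehat G,\widehat S,\widehat X)]_+\|_2\le C_7\beta.\tag{T4}
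\end{align}

4) \emph{Release} $u=Ky+e$, $e=\widehat X(y-\widehat Ge)$.
\end{algorithm}

A regular loop may have memory of order $M\gg N$. The next lemma shows that this costs only a logarithm in the $2$-norm. It uses the low rank of Hankel matrices at dyadic scales, an idea due to Lee~\cite{HLee}.

\begin{lemma}
\label{lem:model}
Let the loop be $a_1$-regular, let $\beta$ be small, and let \eqref{eq:conc} and (T3) hold. Then
\begin{align}
\|G-\widehat G\|_\infty+\|S-\widehat S\|_\infty&\le C\gamma,\label{eq:Linf}\\
\|G-\widehat G\|_2+\|S-\widehat S\|_2&\le C\beta.\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}
For $j\ge1$, in steady state,
\begin{align}
\Gamma_j=\col(I,0)\,F^{j-1}\,\E[x_{k+1}\zeta_k^\top].
\label{eq:Gamma}
\end{align}
Hence, $\sum_{j>M}\|\Gamma_j\|\le CL^2e^{-N/a_1}\le1/T$ if $C_4$ is large. By \eqref{eq:conc} and (T3),
\begin{align}
\|D_{i,j}\|_\infty\le C\sqrt{jd'/T},\qquad N<i\le j\le3M.
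\label{eq:band}
\end{align}
For $i\in\{0,1\}$, split the error $\widehat D_{i,N}-D_{i,\infty}$ into the lags up to $N$, those in $(N,M]$, and the rest. The bounds \eqref{eq:conc} and \eqref{eq:band} and the tail estimate show that its $\infty$-norm is at most $C\gamma$.

For the $2$-norm, use $\|\cdot\|_2^2\le p\|\cdot\|_\infty^2$ on the lags up to $2N+1$ and on those beyond $M$. They contribute at most $CpNd'/T$. The other lags are covered by the intervals $[2\ell,4\ell)$ with $\ell=2^s(N+1)\le M/2$, $s\ge0$. For each such $\ell$, consider $\mathcal H:=[\Gamma_{\ell+i+j}]_{i,j=0}^{2\ell-1}$. By \eqref{eq:Gamma}, $\rank\mathcal H\le n$. Also, $\|\mathcal H\|\le\|D_{\ell,5\ell-2}\|_\infty$, and each $\Gamma_j$ with $2\ell\le j<4\ell$ occurs at least $\ell$ times in $\mathcal H$. By \eqref{eq:band},
\[
\sum_{2\ell\le j<4\ell}\|\Gamma_j\|_F^2\le\frac{n\|\mathcal H\|^2}{\ell}\le\frac{Cnd'}{T}.
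\]
There are at most $C\log T$ intervals, so the squared $2$-norm of the error is at most $Cpd'\log T/T\le C\beta^2$.

The errors in $G$ and $\Phi^{yy}$ are sums of blocks of these one-sided errors and their adjoints. Since $G$ and $\widehat G$ are bounded, the same bounds hold for $S$.
\end{proof}

\begin{theorem}
\label{thm:lqg}
For every $K$ and $T$, there is a polynomial-time $2T$-sample certifier that uses \eqref{eq:exp} and is $(\varepsilon,\delta)$-valid for every $\bar x$. It knows neither $\kappa$ nor $g$. If $(\vartheta,K)$ is $\kappa$-conditioned, $\|\bar x\|^2\le T$ and
\begin{align}
T\ge C\,d\,\Big(\frac1{g^2}+\frac{(n+m)\log^2T}{\varepsilon}\Big),
\label{eq:Tlqg}
\end{align}
then it releases a controller with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
We analyze Algorithm~\ref{alg:lqg} for a fixed $\kappa$, which is then removed as in Theorem~\ref{thm:stab}. We use twice that $\nabla$ is $C$-Lipschitz in the $2$-norm on arguments whose $\infty$-norms are at most $C$. This follows by changing one factor at a time.

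\emph{Validity.} If the loop is not $a_1$-regular, Lemma~\ref{lem:sound} bounds the release probability by $\delta$. Otherwise, \eqref{eq:conc} fails with probability at most $\delta/2$. Suppose that it holds and that a controller is released.

Let $\Delta:=G-\widehat G$. For large $C_8$, \eqref{eq:Linf} gives $\|\widehat X\Delta\|_\infty\le1/2$ and $S\succeq c_1I/2$. The closed loop is $e=\widehat X(\Delta e+y^\circ)$. Since $F$ is Schur and $\widehat G,\widehat X$ have finite impulse responses, the small-gain theorem gives internal stability. The Youla parameter on the true plant is $X=(I-\widehat X\Delta)^{-1}\widehat X$. It satisfies $\|X\|_\infty\le2C_6$ and $\|X-\widehat X\|_2\le C\|\Delta\|_2$. By \eqref{eq:L2} and (T4),
\[
\|[\nabla(G,S,X)]_+\|_2\le C\beta.
\]
For any stable causal $Y$, expand \eqref{eq:J} and use $E^*\Lambda E\succeq cI$:
\[
J(X+Y)\ge J(X)-2\|[\nabla(G,S,X)]_+\|_2\|Y\|_2+c\|Y\|_2^2.
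\]
Minimizing over $Y$ gives $J(X)-J^\star\le C\beta^2$, which is at most $\varepsilon$ for large $C_8$.

\emph{Release.} Let the loop be $\kappa$-conditioned, and work on the event of Lemma~\ref{lem:power}. Step~1 succeeds by \eqref{eq:Tlqg}. By \eqref{eq:Gamma}, $\sum_{j>N}\|\Gamma_j\|\le1/T$, so \eqref{eq:conc} gives (T3) for a suitable $C_5$. Lemma~\ref{lem:model} therefore applies. Since $S\succeq(\lambda I-F)^{-1}W(\lambda I-F)^{-*}\succeq2c_1I$, \eqref{eq:Linf} shows that Step~2 succeeds.

It remains to find a solution of (T4). Let $P_c$ and $P_f$ be the stabilizing solutions of the control and prediction Riccati equations, with closed-loop matrices $A_c$ and $A_f$. Comparison with the gain $K$ and with the predictor $Ay_k+Bu_k$ gives
\[
Q\preceq P_c\preceq CI,\qquad W\preceq P_f\preceq W+AVA^\top\preceq CI.
\]
Both optimal gains are thus bounded by $C$. The Riccati equations give $A_c^\top P_cA_c\preceq P_c-Q$ and $A_fP_fA_f^\top\preceq P_f-W$, so $\|A_c^k\|+\|A_f^k\|\le Ce^{-ck}$. In the coordinates formed by the state and the prediction error, the LQG loop is block triangular with these diagonal blocks. The coefficients of its Youla parameter $X^\star$ hence satisfy $\|X_j^\star\|\le Ce^{-cj}$.

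For large $C_4$, the truncation $\widehat X$ of $X^\star$ at lag $N$ has $\|\widehat X-X^\star\|_\infty\le1/T$, so $\|\widehat X-X^\star\|_2\le\beta$. Its $\infty$-norm is bounded, which fixes $C_6$. Optimality gives $[\nabla(G,S,X^\star)]_+=0$. By \eqref{eq:L2}, $\widehat X$ satisfies (T4) for a suitable $C_7$.
\end{proof}

\begin{remark}
\label{rem:learning}
The margin $g$ enters only through (T2). Without (T2), the same proof shows that Algorithm~\ref{alg:lqg} finds an $\varepsilon$-optimal controller for every $\kappa$-conditioned loop from $\widetilde O(pd/\varepsilon)$ samples, even if $g=0$. The term $d/g^2$ is thus the price of the certificate alone. The quadratic dependence of the cost on the model error parallels~\cite{Mania}.
\end{remark}

\subsection{Exact Criterion}

Validity does not depend on the gain used in the experiment. Gains can therefore be tried in turn, which removes the need for a stabilizing one.

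\begin{theorem}
\label{thm:criterion}
For every $\varepsilon$ and $\delta$, there is one $(\varepsilon,\delta)$-valid certifier that almost surely releases a controller on every plant for which
\begin{align}
(A,B)\text{ is stabilizable},\quad\rank[A\ \ WA^\top\ B]=n.
\label{eq:criterion}
\end{align}
On every other plant, each $\delta$-valid certifier releases a controller with probability at most $\delta$.
\end{theorem}

\begin{proof}
If $(A,B)$ is not stabilizable, every release is wrong. If the rank condition fails, Theorem~\ref{thm:lower}(i) applies. This proves the second claim.

For the first, let $K_1,K_2,\ldots$ list every rational gain infinitely often. In round $i$, continue the same trajectory and run the certifier of Theorem~\ref{thm:lqg} with gain $K_i$, confidence parameter $\delta_i:=\delta2^{-i}$, and
\[
T_i:=\big\lceil i^2(1+\|y^-\|^2+\|u^-\|^2)\big\rceil.
\]
Here, the superscript marks the last sample of the previous round, and is read as zero for $i=1$. Stop at the first release. Given the past, round $i$ satisfies Assumption~\ref{ass:noise} with $\bar x=A(y^--\upsilon^-)+Bu^-$. Theorem~\ref{thm:lqg} is valid for every $\bar x$, so the total error probability is at most $\sum_i\delta_i=\delta$.

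Now let \eqref{eq:criterion} hold, and imagine that the rounds continue forever. The stabilizing gains form a nonempty open set, so some rational $K$ is $\kappa$-conditioned for some $\kappa$. The length of each round is fixed at its start, so $\upsilon^-\sim\mathcal N(0,V)$ for $i\ge2$. By the Borel--Cantelli lemma, almost surely $\|\upsilon^-\|^2\le i$, and hence $\|\bar x\|^2\le T_i$, for all large $i$. Since $\log(1/\delta_i)=O(i)$ and $T_i\ge i^2$, \eqref{eq:Tlqg} also holds for all large $i$. A round with $K_i=K$ that meets these conditions abstains with conditional probability at most $\delta_i$. Almost surely only finitely many of these infinitely many rounds abstain, so a release occurs.
\end{proof}

\section{Analytical Examples}
Two examples answer (Q1) whether certification needs identification, and (Q2) how much it can cost not to know the covariances. Both use $K=0$, $Q=I$ and $R=1$.

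\subsection{Certification Without Identification (Q1)}
Let the first state be a white disturbance that is measured with noise and drives the second:
\[
A=\begin{bmatrix}0&0\\a&1/2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
\]
with $W=\diag(w_1,w_2)$ and $V=\diag(v_1,v_2)\succ0$. Apart from the initial variance of the second state, the law of the data depends on $(a,w_1,w_2,v_1)$ only through
\[
w_1+v_1,\qquad aw_1,\qquad a^2w_1+w_2.
\]
For $a\ne0$, these three numbers leave a one-parameter family, so no experiment identifies $A$, $W$ or $V$. By Remark~\ref{rem:iv}, no delayed instrument is relevant. However, the first row of $WA^\top$ is $[0\ \ aw_1]$, so $g>0$. Theorem~\ref{thm:lqg} certifies an excess cost of order $\log^2T/T$. For $a=0$, the disturbance is harmless but $g=0$, and not even stability can be certified.

\subsection{The Price of Unknown Covariances (Q2)}
Consider the sampled heat equation $A=\exp(-\mathcal D/8)$, where $\mathcal D:=(n+1)^2\operatorname{tridiag}(-1,2,-1)$ and $n\ge2$. Let $B$ be the first coordinate vector and $W=V=I$. The $j$th eigenvalue of $\mathcal D$ is
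\[
4(n+1)^2\sin^2\frac{j\pi}{2(n+1)}\ge4j^2,
\]
so the $j$th eigenvalue of $A$ lies in $(0,e^{-j^2/2}]$. The matrix $A$ is invertible, $(A,B)$ is controllable, and the loop is $2$-conditioned for every $n$. The span of the two fastest modes contains a unit vector $z$ with $B^\top z=0$. Hence, $g^2\le2e^{-(n-1)^2}$.

If $W$ is known, \eqref{eq:Tfloor} certifies stability from $O(n+\log(1/\delta))$ samples. If the covariances are unknown, \eqref{eq:lower} shows that every method needs
\[
T\ge c\,\varrho^{-1}e^{(n-1)^2}\log(1/\delta).
\]
By Remark~\ref{rem:learning}, a near-optimal controller is still found from polynomially many samples. The difficulty comes from the fastest modes, which look like sensor noise and so leave room for a slow unstable one.

\section{Conclusion}
Noisy state data with unknown covariances can certify a controller exactly when the plant is stabilizable and $[A\ \ WA^\top\ B]$ has full row rank. The smallest singular value of this matrix fixes the sample complexity of certifying stability. Beyond that threshold, LQG performance is certified at a nearly parametric rate, without identifying the model or separating the noises. The results assume Gaussian white noise and a known state dimension. The finite-sample rates require an experiment whose gain happens to stabilize the plant, although this need not be known. The thresholds have not been optimized, and no matching lower bound is claimed for the $\varepsilon$-dependent term in \eqref{eq:Tlqg}.

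\end{document}
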